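# Compact Inner Approximations of Common Robot Capabilities with a Near-Optimal Inflation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capabilities common to a family of robots can be described as the intersection of the zonotopes $A[x]$ over all matrices $A$ in an $m\times n$ interval matrix. Membership in this set is co-NP-hard, so inner approximations are used, but their conservatism has not been bounded. This work asks by what factor the interval radii must be inflated before the exact set falls inside its approximation. For zonotope approximations no factor suffices, already in a $2\times2$ example. A polytope described by $O(mn)$ linear inequalities in additional variables is shown to achieve the factor $4m$ for every interval matrix and every box $[x]$, whatever the redundancy or conditioning. Conversely, every approximation with a linear or semidefinite description of polynomial size has worst-case factor $\Omega(m/\log m)$. This lower bound uses no complexity assumption. As an application, the Bauer–Skeel enclosure of a square interval system lies in the exact hull of the system with radii inflated $4m$ times, provided that the inflated matrix is regular.

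## I. Introduction

A controller that relies on an uncertain model should request only motions that every robot consistent with the model can perform. It should also not give up motions without need. An inner approximation of the robot's capabilities meets the first requirement, but so does the empty set. The second requirement calls for a separate guarantee.

Many capability models have the form $Ax=b$, with $A\in\mathbb R^{m\times n}$ and with $x$ restricted to a box $[x]$. In the velocity model $J(q)\dot q=\dot x$, for example, the box contains the admissible joint velocities. Uncertain parameters and sets of configurations turn $A$ into an interval matrix $[A]$. Pickard, Padois, Hladík and Daney [1] describe the common capabilities by

$$\Omega_{\forall\exists}([A],[x])=\bigcap_{A\in[A]}\{Ax \mid x\in[x]\}.$$

Using [2], they characterize this set by $2^m$ linear systems. They also prove that membership is co-NP-hard and construct an inscribed zonotope. How much is lost by such a construction, and how much must be lost, is not examined.

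The fraction of the set that is recovered is not a usable measure. For square $[A]$ and $[x]=[-1,1]^m$, the set has an interior point exactly when every matrix in $[A]$ is nonsingular, and this is already co-NP-hard to decide [3]. The loss is therefore measured here in the data:

> *Is there a compact inner approximation that discards only those capabilities that would really be lost if the uncertainty were $\gamma$ times larger? How small can $\gamma$ be?*

The main contribution is to determine the best $\gamma$ up to a logarithmic factor. An explicit polytope attains $\gamma=4m$. No linear or semidefinite description of polynomial size attains $o(m/\log m)$ on all systems.

Inflation of the uncertainty is an established measure in robust optimization [4]. The closest results in interval analysis concern the nonsingularity of square matrices. Rump [5] proved that the standard spectral test is conservative by a factor of at most $(3+2\sqrt2)m$. Zhang [6] reduced this to the sharp factor $m$ with Ball's plank theorem [7], and the idea of using that theorem is taken from his work. Those results involve no right-hand side, joint limits or redundancy, and do not approximate a set.

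The polytope below combines a fixed-point test of Krawczyk type [8] with an affine decision rule [9] and the linear encoding of zonotope containment in [10]. Guarantees for affine rules such as [11] concern the cost of problems in which the recourse matrix is known exactly. The lower bound uses the method of nested sets [12] and a theorem of Lee, Raghavendra and Steurer [13]. Its chains of narrow intervals are modeled on the cyclic matrices of [5].

Section II fixes the notation and Section III states the problem. Section IV treats zonotopes, the new polytope and the lower bound. Section V gives two applications.

## II. Notation

Absolute values and inequalities are understood entrywise. The vector of ones is $e$, and $\operatorname{diag}(w)$ is the diagonal matrix with diagonal $w$. The following terms are used.

1. The *midpoint* and *radius* of $[A]$ are $C=\operatorname{mid}([A])$ and $D=\Delta[A]\ge0$.
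2. The *inflation* of $[A]$ by $t\ge0$ is $[A]_t=\{A \mid |A-C|\le tD\}$. Interval vectors are inflated in the same way.
3. The *magnitude* of the bounded box $[x]=[\underline x,\overline x]$ is $\operatorname{mag}([x])=\max(|\underline x|,|\overline x|)$.

For $z\ge0$, the expression $x\pm z\in[x]$ means that $\underline x\le x-z$ and $x+z\le\overline x$.

## III. Classes of Problems

### A. Problems $\Omega_t$

Write $\Omega_t=\Omega_{\forall\exists}([A]_t,[x])$. These sets decrease as $t$ grows, and $\Omega_1$ is the set to be approximated.

**Lemma 1.** *If $b\in\Omega_t$, then for every $p\in\mathbb R^m$ there is $x\in[x]$ with*

$$p^T(Cx-b)\ge t\,|p|^TD|x|. \tag{1}$$

*Proof.* For each $A\in[A]_t$, some $x\in[x]$ gives $p^T(Ax-b)=0$. This expression is affine in each of $A$ and $x$, and both range over compact convex sets. By the minimax theorem, a single $x\in[x]$ makes it nonnegative for all $A\in[A]_t$. Its minimum over $A$ is $p^T(Cx-b)-t|p|^TD|x|$. ∎

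### B. Inflation Ratio and Size

A set $\mathcal K$ has *inflation ratio* at most $\gamma\ge1$ if

$$\Omega_\gamma\subseteq\mathcal K\subseteq\Omega_1 .$$

It has *size* at most $s$ if it is an affine image of the intersection of an affine subspace with the cone of $s\times s$ positive semidefinite matrices. In particular, a polytope has size at most $s$ if it is the projection of a system with $s$ linear inequalities and any number of equations.

### C. Robotics Use Cases

The sets $\Omega_t$ cover the end-effector velocities and both terms of the forward acceleration model in [1]. The other class studied there is the tolerance solution set, which describes force capabilities. It already has an exact linear description of polynomial size [14], so the question does not arise for it.

## IV. Inner Approximations

### A. Zonotope Inner Approximations

Let $C$ have full row rank and let $\Delta[x]>0$. The approximation of [1, Thm. 5] is the zonotope

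$$\mathcal Z=C\big(\operatorname{mid}([x])+[-r,r]\Delta[x]\big),$$

where $r$ is the largest number satisfying

$$|C^\dagger|\,D\operatorname{mag}([x])\le(1-r)\Delta[x]. \tag{2}$$

It is defined when $r\ge0$. For $[A]=(1,\,[-1,3])$ and $[x]=[-1,1]^2$, this gives $\mathcal Z=\{0\}$, although $\Omega_t=[-1,1]$ for all $t\ge1$. A better choice of zonotope does not remove the difficulty in general.

**Theorem 1 (No finite ratio for zonotopes).** *For*

$$[A]=\begin{pmatrix}1&[-\frac12,\frac12]\\0&1\end{pmatrix},\qquad [x]=[0,1]^2,$$

*no centrally symmetric set has a finite inflation ratio.*

*Proof.* For $t\ge1$, the set $\Omega_t$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,\frac1t)$. Suppose that $\Omega_\gamma\subseteq\mathcal K\subseteq\Omega_1$ and that $\mathcal K$ is symmetric about a point $c$. Reflecting the base in $c$ gives a horizontal segment of length one in $\Omega_1$. The base is the only such segment, so $c_2=0$. The reflection of $(\frac12,\frac1\gamma)$ then has negative height and is not in $\Omega_1$, a contradiction. ∎

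### B. Polytope Inner Approximation

Let $\mathcal P$ be the set of $b$ for which there are $x\in\mathbb R^n$, $Y\in\mathbb R^{n\times m}$ and $w\in\mathbb R^m$ satisfying

$$Cx=b,\qquad CY=\operatorname{diag}(w), \tag{3}$$

$$x\pm|Y|e\in[x],\qquad w\ge D\big(|x|+|Y|e\big). \tag{4}$$

Here $x$ is a nominal command and $w$ bounds the error caused by the uncertainty. Column $i$ of $Y$ is a reserve of joint motion that corrects the error in coordinate $i$. All three may depend on $b$.

**Theorem 2 (Polytope inner approximation).** *The set $\mathcal P$ is a possibly empty polytope of size at most $2mn+4n+m$, and $\mathcal P\subseteq\Omega_1$. Whenever $\mathcal Z$ is defined, $\mathcal Z\subseteq\mathcal P$.*

*Proof.* Replacing $|Y|$ and $|x|$ by new variables $Z\ge\pm Y$ and $v\ge\pm x$ gives an equivalent linear system with the stated number of inequalities. The set $\mathcal P$ is bounded because $x\in[x]$.

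Let (3) and (4) hold, and let $A\in[A]$. For $\lambda\in[-1,1]^m$ we have $x+Y\lambda\in[x]$. The vector $E(\lambda)=(A-C)(x+Y\lambda)$ satisfies $|E(\lambda)|\le w$. Define $F_i(\lambda)=-E_i(\lambda)/w_i$ if $w_i>0$, and $F_i(\lambda)=0$ otherwise. By Brouwer's theorem, $F$ has a fixed point $\lambda\in[-1,1]^m$. At this point

$$A(x+Y\lambda)=b+\operatorname{diag}(w)\lambda+E(\lambda)=b.$$

Hence $b\in\Omega_1$.

Finally, let $b=Cx$ with $x\in\operatorname{mid}([x])+[-r,r]\Delta[x]$. Put $w=D\operatorname{mag}([x])$ and $Y=C^\dagger\operatorname{diag}(w)$. Then (3) holds, and (2) gives $x\pm|Y|e\in[x]$. Consequently $|x|+|Y|e\le\operatorname{mag}([x])$, which completes (4). ∎

In both examples of Section IV-A, $\mathcal P=\Omega_1$. For the first, take $x=(b,0)$, $w=0$ and $Y=0$. For the second, take $x=b$, $w=(b_2/2,0)$ and $Y=\operatorname{diag}(w)$.

The general guarantee uses the following result.

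**Lemma 2 (Ball [7, Thm. 2]).** *Let $\varphi_i$ be finitely many linear functionals of norm one on a finite-dimensional real normed space. Let $\beta_i\in\mathbb R$, and let $\omega_i>0$ with $\sum_i\omega_i\le1$. Then some $\lambda$ in the unit ball satisfies $|\varphi_i(\lambda)-\beta_i|\ge\omega_i$ for all $i$.*

**Theorem 3 (Inflation ratio of the polytope).** *For every $m\times n$ interval matrix $[A]$ and every box $[x]$,*

$$\Omega_{4m}\subseteq\mathcal P\subseteq\Omega_1 .$$

*For each $m\ge2$, there is a system with $\Omega_t\not\subseteq\mathcal P$ for all $t<m$.*

*Proof.* Suppose that $b\in\Omega_{4m}$ and $b\notin\mathcal P$. As $(x,Y,w)$ ranges over the solutions of (4), the pairs

$$\big(Cx-b,\;CY-\operatorname{diag}(w)\big)$$

form a nonempty polyhedron that does not contain the origin. By strict separation, there are $p\in\mathbb R^m$ and $Q\in\mathbb R^{m\times m}$ such that

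$$p^T(Cx-b)+\operatorname{tr}(Q^TCY)-u^Tw<0 \tag{5}$$

for all solutions of (4), where $u$ is the diagonal of $Q$. Each $w_i$ can be increased without bound, so $u\ge0$.

Equip $\mathbb R^m$ with the 1-norm. The functional $\lambda\mapsto(Q\lambda)_i$ has norm $\nu_i=\max_j|Q_{ij}|\ge u_i$. For each $i$ with $\nu_i>0$, use its normalization twice in Lemma 2, with centers $\pm p_i/\nu_i$ and widths $1/(2m)$. This gives $\lambda$ with $\|\lambda\|_1\le1$ such that both vectors $p^\pm=p\pm Q\lambda$ satisfy

$$|p^\pm|\ge\frac{u}{2m}.$$

For indices with $\nu_i=0$ the inequality is trivial.

Lemma 1, applied to $p^+$ and $p^-$ with $t=4m$, now gives $x^+,x^-\in[x]$ with

$$(p^\pm)^T(Cx^\pm-b)\ge2\,u^TD|x^\pm|. \tag{6}$$

Put

$$x=\frac{x^++x^-}{2},\quad y=\frac{x^+-x^-}{2},\quad Y=y\lambda^T,\quad w=D\big(|x^+|+|x^-|\big).$$

Then $|Y|e\le|y|$. The vectors $x\pm|y|$ are the entrywise maximum and minimum of $x^+$ and $x^-$, so they lie in $[x]$. Also $|x|+|y|=\max(|x^+|,|x^-|)$. Thus (4) holds.

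On the other hand, $\operatorname{tr}(Q^TCY)=(Q\lambda)^TCy$, and the average of the two inequalities (6) is

$$p^T(Cx-b)+(Q\lambda)^TCy\ge u^Tw .$$

This contradicts (5). Together with Theorem 2, it proves the inclusions.

For the last statement, we use a cyclic example as in [5]. Let $S$ be the cyclic shift matrix with one nonzero entry changed to $-1$. Take

$$C=I-S,\qquad D=\frac{I+|S|}{m},\qquad [x]=[-1,1]^m.$$

For $t<m$, the determinant of each matrix in $[A]_t$ is a sum of two positive products. By compactness, $\Omega_t$ contains a neighborhood of the origin.

Since $S^m=-I$, we have $C^{-1}=\frac12(I+S+\dots+S^{m-1})$ and $|C^{-1}|=\frac12ee^T$. Equation (3) therefore forces $|Y|e=\frac12(e^Tw)e$. Summing the last inequality of (4) gives $e^Tw\ge\frac2m\|x\|_1+e^Tw$. Hence $x=0$ and $\mathcal P=\{0\}$. ∎

### C. Limits of Compact Inner Approximations

The next theorem applies to every inner approximation, regardless of the time spent constructing it.

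**Theorem 4 (Lower bound for linear and semidefinite descriptions).** *For every $\kappa\ge1$ there are a constant $c_\kappa>0$ and systems $([A],[x])$, with $m$ arbitrarily large and $n\le2m$, for which the following holds. Every set with inflation ratio at most $c_\kappa m/\log m$ has size greater than $m^\kappa$.*

Three known facts are needed. The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(U_\alpha V_\beta)$, with positive semidefinite $s\times s$ matrices indexed by the rows and the columns. For $\varphi:\{0,1\}^k\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}\varphi$ be the least $d$ such that $\varphi$ agrees on $\{0,1\}^k$ with a sum of squares of polynomials of degree at most $d/2$.

- **(F1)** [13, Thm. 1.8]. Let $\deg_{\rm sos}\varphi=d+2$ and $N\ge2k$. Consider the matrix with entries $\varphi(z_{j_1},\dots,z_{j_k})$, indexed by $z\in\{0,1\}^N$ and $1\le j_1<\dots<j_k\le N$. Its psd rank is at least $c_\varphi(N/\log N)^{d/4}$, where $c_\varphi>0$ depends only on $\varphi$.

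- **(F2)** [15], in the form stated in [13]. For odd $k\ge3$, the nonnegative function
$$\phi(y)=\Big(\sum_{l=1}^k y_l-\frac k2\Big)^2-\frac14$$
on $\{0,1\}^k$ has $\deg_{\rm sos}\phi\ge k+1$.

- **(F3)** [16]. Evaluate finitely many affine functions, each nonnegative on a set of size $s$, at finitely many points of that set. The resulting matrix has psd rank at most $s+1$. This follows from semidefinite duality on the smallest face of the cone that contains the lifted set.

*Proof of Theorem 4.* The construction uses long products of narrow intervals. Such a product can already be very small or very large, yet it remains nonnegative when the radii are inflated many times. Inflation therefore changes little.

**Parameters.** Fix an odd $k>8\kappa+1$. The sums of squares of bounded degree on $\{0,1\}^k$ form a closed cone. By (F2), there is thus an $\eta>0$ with $\deg_{\rm sos}(\phi+\eta)\ge k+1$. Fix a positive integer $L$ with $16k^22^{-L}\le\eta$. These constants depend only on $\kappa$.

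For a large integer $N$, put

$$\gamma=N^2,\qquad M=L\gamma,\qquad T=\lceil8\ln N\rceil,\qquad \mu=16k/T .$$

Choose words $c(1),\dots,c(N)\in\{0,1\}^T$ at pairwise Hamming distance at least $T/4$. They can be chosen greedily, because a ball of radius $T/4$ contains at most $2^T\exp(-T/8)\le 2^T/N$ words.

For $l<l'$ and $\alpha,\beta\in\{1,\dots,N\}$, let $g_{ll'\alpha\beta}(j)$ be the indicator of $(j_l,j_{l'})=(\alpha,\beta)$, as a function of $j\in\{1,\dots,N\}^k$. Let $\mathcal F$ be the span of these functions. For $\epsilon\in\{0,1\}$, the space $\mathcal F$ contains the indicator $\chi^\epsilon_{l\tau}(j)$ of the condition that bit $\tau$ of $c(j_l)$ equals $\epsilon$.

**The system.** There is an unknown $\xi_{ll'\alpha\beta}\in[0,51]$ for each $g_{ll'\alpha\beta}$. For each $l\le k$ and $\tau\le T$, there is also a chain of unknowns $x^{l\tau}_0,\dots,x^{l\tau}_M$. The two ends of a chain lie in $[0,\mu]$, and its other members lie in $[0,2^M\mu]$. The equations are

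$$\sum\xi_{ll'\alpha\beta}\,g_{ll'\alpha\beta}-\sum_{l,\tau}\big(x^{l\tau}_0\chi^0_{l\tau}+x^{l\tau}_M\chi^1_{l\tau}\big)=f, \tag{7}$$

$$x^{l\tau}_i-a^{l\tau}_ix^{l\tau}_{i-1}=0,\qquad a^{l\tau}_i\in\Big[1-\frac1\gamma,\,1+\frac1\gamma\Big],\quad i=1,\dots,M. \tag{8}$$

Equation (7) is written in a fixed basis of $\mathcal F$. Only the entries $a^{l\tau}_i$ are uncertain. We consider right-hand sides $b=(f,0)$ with $f\in\mathcal F$. The dimensions are

$$m=\dim\mathcal F+kTM=\Theta(N^2\log N),\qquad n=\binom k2N^2+kT(M+1).$$

For large $N$, it follows that $n\le2m$ and $\gamma\ge c_\kappa m/\log m$ for a suitable $c_\kappa>0$.

**Claim 1.** *If $(f,0)\in\Omega_1$, then $f(j)\ge-\eta$ for every $j$.*

Fix $j$, and choose the uncertain entries of chain $(l,\tau)$ as follows.

- If bit $\tau$ of $c(j_l)$ is $1$, set them all to $1-1/\gamma$. Then $x^{l\tau}_M\le2^{-L}\mu$.
- Otherwise, set them all to $1+1/\gamma$. Since $(1+1/\gamma)^\gamma\ge2$, we get $x^{l\tau}_0\le2^{-L}\mu$.

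The system has a solution in the box for this matrix. Evaluating (7) at $j$ gives

$$f(j)\ge-kT\mu2^{-L}=-16k^22^{-L}\ge-\eta.$$

**Claim 2.** *Suppose that $f\ge0$ and $f(j)=\sum_{l<l'}f_{ll'}(j_l,j_{l'})$, with $|f_{ll'}|\le1$. Then $(f,0)\in\Omega_\gamma$.*

Take any matrix in $[A]_\gamma$, so that all $a^{l\tau}_i\in[0,2]$. For chain $(l,\tau)$, let $\pi=\prod_ia^{l\tau}_i\ge0$.

- If $\pi\le1$, set $x^{l\tau}_0=\mu$ and $\sigma_{l\tau}=1$.
- If $\pi>1$, set $x^{l\tau}_0=\mu/\pi$ and $\sigma_{l\tau}=0$. Then $x^{l\tau}_M=\mu$.

In both cases, (8) determines a chain that lies in its box.

The function $\psi_l=\sum_\tau(x^{l\tau}_0\chi^0_{l\tau}+x^{l\tau}_M\chi^1_{l\tau})$ depends only on $j_l$. With $\sigma_l=(\sigma_{l\tau})_\tau$, it satisfies

$$\mu\operatorname{dist}\big(c(\alpha),\sigma_l\big)\le\psi_l(\alpha)\le16k .$$

Let $c(j^*_l)$ be a codeword nearest to $\sigma_l$. Every other codeword is at distance at least $T/8$ from $\sigma_l$. Hence $\psi_l(\alpha)\ge2k$ for $\alpha\ne j^*_l$. Now set

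$$\xi_{ll'\alpha\beta}=f_{ll'}(\alpha,\beta)-f_{ll'}(j^*_l,j^*_{l'})+\frac{\psi_l(\alpha)+\psi_{l'}(\beta)}{k-1}+\frac{f(j^*)}{\binom k2}.$$

The last two terms are nonnegative. If $(\alpha,\beta)=(j^*_l,j^*_{l'})$, the first two cancel. Otherwise they contribute at least $-2$, while the third term is at least $2$. Thus

$$0\le\xi_{ll'\alpha\beta}\le2+\frac{32k}{k-1}+1\le51.$$

Each $l$ belongs to $k-1$ pairs, so $\sum\xi_{ll'\alpha\beta}\,g_{ll'\alpha\beta}=f+\sum_l\psi_l$. This is (7), and the claim follows.

**The size bound.** Let $\Omega_\gamma\subseteq\mathcal K\subseteq\Omega_1$, where $\mathcal K$ has size $s$. The section $\mathcal K'=\{f \mid (f,0)\in\mathcal K\}$ has size at most $s$. For $z\in\{0,1\}^N$, define

$$f_z(j)=\phi(z_{j_1},\dots,z_{j_k})=\sum_{l<l'}\Big(2\big(z_{j_l}-\tfrac12\big)\big(z_{j_{l'}}-\tfrac12\big)+\frac1{2k}\Big).$$

Claim 2 gives $f_z\in\mathcal K'$. By Claim 1, each affine function $f\mapsto f(j)+\eta$ is nonnegative on $\mathcal K'$.

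For increasing tuples $j$, the values $f_z(j)+\eta$ form the matrix in (F1) for $\varphi=\phi+\eta$. Facts (F1) and (F3) give

$$s+1\ge c_\varphi\,(N/\log N)^{(k-1)/4}.$$

Since $(k-1)/4>2\kappa$ and $m=\Theta(N^2\log N)$, we have $s>m^\kappa$ for large $N$. ∎

### D. Inner Approximations Summary

| Approximation | Size | Worst-case inflation ratio |
|---|---|---|
| Exact description [1, Thm. 3] | $O(2^mn)$ | $1$ |
| Zonotope $\mathcal Z$ [1, Thm. 5] | at most $2n$ | infinite |
| Any centrally symmetric set | arbitrary | infinite |
| Polytope $\mathcal P$ | at most $2mn+4n+m$ | between $m$ and $4m$ |
| Any linear or semidefinite description | polynomial in $m$ and $n$ | $\Omega(m/\log m)$ |

## V. Applications

### A. Evaluating a Redundant Problem

Consider the example of [1, Sec. IV-B], in which

$$C=\begin{pmatrix}0.8947&0.6707&0.2409\\0.3348&0.3899&0.6958\end{pmatrix},\qquad D=0.01\,ee^T,\qquad [x]=[-1,1]^3.$$

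The largest square centered at the origin in $\mathcal Z$ is reported there to have radius $0.4353$.

Let $G$ be the right inverse of $C$ whose first row is zero. Take $w=0.024\,e$ and $Y=0.024\,G$, so that $|Y|e\approx(0,\,0.06031,\,0.06829)$. Conditions (3) and (4) hold in the following two cases.

- For $b=0.4446(-1,1)$, fix $x_1=-1$. This gives $x\approx(-1,\,0.33648,\,0.93160)$.
- For $b=0.4446(1,1)$, fix $x_2=0$. This gives $x\approx(0.37324,\,0,\,0.45939)$.

By symmetry and convexity, $\mathcal P$ contains the centered square of radius $0.4446$. Lemma 1 with $t=1$ and $p=(-0.3582,\,0.6418)$ shows that no centered square in $\Omega_1$ has radius above $0.4459$. In this example, the polytope recovers at least 87% of the radius lost by the zonotope.

### B. Evaluating Enclosures of Square Systems

Let $[A]$ be square with $C$ nonsingular, and let $[b]$ be an interval vector. Put $B=|C^{-1}|D$ and $x_c=C^{-1}\operatorname{mid}([b])$. If the spectral radius $\rho(B)$ is less than one, the solutions of $[A]x=[b]$ lie in the Bauer–Skeel box [17], [18]. This box has center $x_c$ and radius

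$$z^*=(I-B)^{-1}|C^{-1}|\big(D|x_c|+\Delta[b]\big).$$

**Corollary 1.** *Suppose that every matrix in $[A]_{4m}$ is nonsingular. Then the Bauer–Skeel box is defined and is contained in the interval hull of the solutions of $[A]_{4m}\,x=[b]_{4m}$.*

*Proof.* If $\rho(B)>0$, then $[A]_{m/\rho(B)}$ contains a singular matrix [6, Cor. 4.2]. Hence $\rho(B)<1/4$.

Let $[x]$ be the stated hull. Append the column $[-\Delta[b],\Delta[b]]$ to $[A]$, and fix the corresponding unknown at $1$. For this system $\operatorname{mid}([b])\in\Omega_{4m}$, so Theorem 3 supplies a solution of (3) and (4).

The last row of $Y$ is zero, and its other rows form $C^{-1}\operatorname{diag}(w)$. With $z=|C^{-1}|w$, condition (4) reads

$$x_c\pm z\in[x],\qquad w\ge D(|x_c|+z)+\Delta[b].$$

Multiplying by $|C^{-1}|$ gives $(I-B)z\ge|C^{-1}|(D|x_c|+\Delta[b])$. Since $(I-B)^{-1}\ge0$, it follows that $z\ge z^*$. ∎

## VI. Conclusion

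One linear program of size $O(mn)$ certifies every capability that survives an inflation of the uncertainty by $4m$. Zonotopes admit no such guarantee in general. Linear and semidefinite descriptions of polynomial size can improve it by at most a factor of order $\log m$.

Whether that logarithmic improvement is attainable is not settled here. The lower bound is asymptotic and concerns general interval matrices, and for small $m$ the exact description of [1] remains available. As in [1], the matrix entries vary independently, so the guarantee does not cover the overestimation introduced when a set of Jacobians is enclosed in an interval matrix.
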